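# Choosing a camp: A short proof of the Montagna–Osherson theorem on coordination

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two computable players repeatedly choose 0 or 1, each seeing the other's earlier choices. They "learn" each other if their choices agree from some round onward. Montagna and Osherson proved that there are two infinite camps of total computable players such that any two members of the same camp learn each other, while no partial computable player that learns all of one camp learns a single member of the other. We give a short, self-contained proof, in which one camp is defined by two formulas and the other is its mirror image. The argument also shows that no partial computable player that learns all of one camp learns any partial computable player that learns all of the other.

## 1 Introduction

A town has two cafés and two clubs. Nora, a newcomer, hopes to have breakfast with a resident about whom she knows nothing. Each morning the two of them pick a café without conferring, and afterwards each hears where the other went. They succeed if they miss each other only finitely often. Any two members of the same club succeed in this way. Nora would like a policy that works with every member of the first club, and also with one member of the second. This seems a modest wish. Yet if all policies must be computable, the clubs can be composed so that it cannot be granted.

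This is the uncooperativeness theorem of [Montagna & Osherson, 1999, Proposition (17)]. Their paradigm has since been given a first-order counterpart [Agostini *et al.*, 2000], and studied in connection with random bits and normal forms [Case *et al.*, 2003]. We know of no proof of the theorem other than the original, which builds the players of each camp by an induction that maintains five conditions.

The proof below needs no such conditions. Each member of the first camp has a rank and a fixed schedule of moves. It reveals its rank by the last even round in which it plays 1, and when two members meet, both end up following the schedule of lower rank. Each schedule is designed to defeat one unwanted player, and is chosen so that this player cannot pass for a member of lower rank.

Several ingredients are borrowed. From the original proof we keep the plan of defeating the players on a non-effective list one at a time, with even rounds reserved for the camp's digit and odd rounds for diagonalization. Our argument that learners must be total resembles Lemma (29)b of the same paper. Diagonal sequences that defeat a predictor go back to [Putnam, 1963], and letting a function announce a number through its own values is familiar from [Blum & Blum, 1975]. The simplification comes from the rule of rank and from the choice of list.

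Section 2 recalls the paradigm, and Section 3 gives the proof. No result from the literature is used in it.

## 2 The paradigm

### 2.1 Notation

Let $N=\{0,1,2,\dots\}$, and let *BISEQ* be the set of finite binary sequences. Positions in a sequence $s$ are numbered from 0. We write $s(t)$ for the digit at position $t$, and $s[t]$ for the sequence of the first $t$ digits.

### 2.2 Players and learnability

The following definitions are those of Montagna and Osherson.

(1) DEFINITION: A *player* is a partial recursive function from *BISEQ* to $\{0,1\}$. It is *total* if it is defined everywhere. In the game between players $a$ and $b$, the moves $R\langle a,b\rangle$ of $a$ and $R\langle b,a\rangle$ of $b$ are given, for rounds $t=0,1,2,\dots$, by

$$R\langle a,b\rangle(t)=a(R\langle b,a\rangle[t]),\qquad R\langle b,a\rangle(t)=b(R\langle a,b\rangle[t]).$$

The game breaks off if either value is undefined.

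(2) DEFINITION: Player $a$ *learns* player $b$ just in case their game never breaks off and their moves agree in all but finitely many rounds. A player learns a set of players just in case it learns each member.

Note that $a$ learns $b$ if and only if $b$ learns $a$.

## 3 Uncooperativeness

Clauses (a) and (b) of the following proposition are the theorem of Montagna and Osherson. Clause (c) is a strengthening that the proof supplies at no extra cost.

(3) PROPOSITION: There are infinite sets $A$, $B$ of total players such that:

- (a) every member of $A$ learns $A$, and every member of $B$ learns $B$;
- (b) a player that learns $A$ learns no member of $B$, and a player that learns $B$ learns no member of $A$;
- (c) if player $c$ learns $A$ and player $d$ learns $B$, then $c$ does not learn $d$.

The proof rests on one definition and one lemma.

(4) DEFINITION: Let $v\in\{0,1\}$. A player is *$v$-steady* just in case it is total and has value $v$ on all but finitely many sequences of even length.

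### 3.1 The first camp

(5) LEMMA: There is an infinite set $A$ of total players such that every member of $A$ learns $A$, and every player that learns $A$ is 0-steady.

*Proof:* Let $c_0,c_1,\dots$ list the total players that are not 0-steady. (The list need not be effective.) Each $c_j$ has value 1 on arbitrarily long sequences of even length. So we may choose sequences $\sigma_0,\sigma_1,\dots$ of even lengths $n_0<n_1<\cdots$ with $c_j(\sigma_j)=1$ for all $j$. Define the infinite sequence $x_j$, the *schedule* of rank $j$, by:

(6)
$$x_j(t)=\begin{cases}\sigma_j(t)&\text{if } t<n_j,\\ 1&\text{if } t=n_j,\\ 0&\text{if } t>n_j \text{ and } t \text{ is even},\\ 1-c_j(x_j[t])&\text{if } t>n_j \text{ and } t \text{ is odd}.\end{cases}$$

The *signature* of $\tau\in\mathit{BISEQ}$ is the last even position at which $\tau$ has a 1, if there is one. For $\tau$ of length $t$, let:

(7)
$$a_j(\tau)=\begin{cases}x_i(t)&\text{if } t>n_j \text{ and } \tau \text{ has signature } n_i \text{ for some } i<j,\\ x_j(t)&\text{otherwise.}\end{cases}$$

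Each $x_i$ is recursive because $c_i$ is total recursive, and $a_j$ uses only the finitely many $x_i$ and $n_i$ with $i\le j$. So $a_j$ is a total player. Let $A=\{a_j\mid j\in N\}$. From (6) and (7) we read off:

(8) Whatever its partner does, $a_j$ opens with $\sigma_j$, plays 1 in round $n_j$, and plays 0 in every later even round. Hence for all $t>n_j$, its first $t$ moves have signature $n_j$.

In particular the $a_j$ are distinct, so $A$ is infinite. Three claims complete the proof.

*If $i\le j$, then $a_i$ and $a_j$ learn each other.* Consider any round $t>n_j$ of their game. By (8), $a_j$ sees signature $n_i$, so it plays $x_i(t)$. Likewise $a_i$ sees signature $n_j\ge n_i$, so it too plays $x_i(t)$.

*For all $j$, $c_j$ does not learn $a_j$.* Since $a_j$ opens with $\sigma_j$, the move of $c_j$ in round $n_j$ is $c_j(\sigma_j)=1$. In all later rounds $a_j$ therefore sees a signature of at least $n_j$. So the first case of (7) never applies, and $a_j$ plays $x_j$ throughout. In round $t$, then, $c_j$ plays $c_j(x_j[t])$. By (6), this differs from $x_j(t)$ for every odd $t>n_j$.

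*Every player $c$ that learns $A$ is total.* Let $\rho\in\mathit{BISEQ}$ be given. The player with value 1 on the extensions of $\rho$ and 0 elsewhere is total and not 0-steady, so it is some $c_j$. Then $\sigma_j$ extends $\rho$, so $a_j$ opens with $\rho$. Since the game between $c$ and $a_j$ never breaks off, $c(\rho)$ is defined.

By the first claim, every member of $A$ learns $A$. By the other two, a player that learns $A$ is total and is none of the $c_j$. It is therefore 0-steady. ■

### 3.2 The mirror image

*Proof of Proposition (3):* For a binary sequence $s$, let $s'$ be the result of exchanging 0 and 1 in $s$. For a player $f$, define the player $f'$ by $f'(\sigma)=1-f(\sigma')$, undefined where $f(\sigma')$ is. Then $f''=f$, and the game between $f'$ and $g'$ is the game between $f$ and $g$ with 0 and 1 exchanged. So $f$ learns $g$ if and only if $f'$ learns $g'$.

Take $A$ from Lemma (5), and let $B=\{a'\mid a\in A\}$. Both are infinite sets of total players, and (a) holds.

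For (c), suppose that $c$ learns $A$ and $d$ learns $B$. Then $d'$ learns $A$. By Lemma (5), $c$ and $d'$ are 0-steady, so $d$ is 1-steady. In every sufficiently late even round of their game, $c$ plays 0 and $d$ plays 1. Hence $c$ does not learn $d$.

Finally, (b) follows from (c) and the symmetry of learning, since by (a) each member of a camp learns that camp. ■

### 3.3 Comparison with the original proof

Montagna and Osherson list the "1-tempted" players, those that play 1 cofinitely often against some partner. The player they build to defeat an entry on the list could mistake a fellow member of its camp for that entry. To prevent this, each new player has one opening phase that separates its own target from all earlier members, and another that separates itself from all earlier targets. Their five inductive conditions keep track of these separations and their consequences.

In the proof above, the single round $n_j$ does the work of both phases. The 1 played there by $a_j$ announces its rank, and the 1 played there by $c_j$ keeps it from being taken for a member of lower rank. No later member need be distinguished from $c_j$, because later members adopt the schedule of $a_j$.

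The original proof also treats the players on its list as total, although a 1-tempted player may be partial. Here only total players are listed, and partial learners are excluded by the third claim in the proof of Lemma (5).
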